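# A SHORT PROOF OF FINITE-SAMPLE CERTIFICATION FOR CAPACITY-CONSTRAINED TREATMENT ALLOCATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) shows that one randomized trial can be used both to choose $k$ of $m$ cohort members for treatment and to bound the regret of that choice. The proof imports Hoeffding's lemma and Bernstein's inequality, controls every one-person exchange, and represents regret as a matching problem. We give a short proof for the same certificates, with the same assumptions and constants, that imports no tail bound except Markov's inequality. One second-derivative estimate and one choice of exponent handle both sampling radii. Validity over all allocations then follows by comparing each allocation with a single true optimum. This comparison also lowers the bound on the failure probability of the full-allocation certificate from $\delta$ to $\delta k(m-k)/\{m(m-1)\}$.

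## 1 INTRODUCTION

A planner with $k$ treatment slots and $m$ known individuals would like to know how much welfare a chosen allocation gives up. Anonymous (2027), henceforth the *source paper*, constructs upper confidence bounds on this regret from a randomized trial. Its main result has two forms. Theorem 2 there compares the chosen allocation with a prespecified list, and Theorem 3 compares it with all allocations of size $k$.

The existing proof has an analytic part and a combinatorial part. Each sampling radius is the smaller of a Hoeffding radius and a Bernstein radius, and the analytic part justifies them separately by citing two classical results. The combinatorial part covers all $m(m-1)$ exchanges and passes in both directions between allocations and partial matchings. We ask: *Can one elementary calculation prove the same guarantees, with the concentration step included?*

It can. Both radii solve an equation $a^2=2t(v+\beta a)$. In both cases, the log moment generating function of the sampling error has second derivative at most $v(1-\beta\lambda)^{-3}$. Integrating twice and setting $\lambda=2t/a$ gives the required tail probability $\exp(-t)$. Regret is the gap to an optimum that does not depend on the trial outcomes, so only exchanges toward that optimum matter for validity.

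This note makes three **contributions**. **(i)** We prove the bound for one comparison from first principles, for both radii at once. **(ii)** We deduce Theorems 2, 3 and 4 and Corollary 5 of the source paper, including singular designs and model error. **(iii)** We show that full-allocation validity needs only $k(m-k)$ comparisons. Appendix A contains all proofs and uses no result from the source paper.

## 2 Related Work

**Decision certification.** The model, the certificates, and the pairing of removed with added members are due to the source paper. Its proof is the only earlier proof of these theorems that we know. Andrews & Chen (2025) develop the general passage from confidence sets to loss certificates for data-dependent decisions.

**Concentration inequalities.** The radii come from the inequalities of Hoeffding (1963) and Bernstein. Proving Hoeffding's lemma by bounding a second derivative is standard (Boucheron et al., 2013, Chapter 2). The closest argument to ours is that of Maurer (2012, Section 4), who obtains both types of inequality from variances under exponential tilting. Our estimate (7) is an uncentered version of the estimates in his Lemmas 8 and 9. He treats the two tails separately, and reaches Bernstein's form through Bennett's inequality and a further cited lemma.

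The majorant $v\lambda^2/\{2(1-\beta\lambda)\}$ and our exponent, which equals $a/(v+\beta a)$, are also standard (Wainwright, 2019, Chapter 2). There the majorant comes from a series of higher moments. We obtain it by cubing $\exp(y)\le 1/(1-y)$, so neither the series nor Bennett's inequality is needed.

**Comparisons with the best.** Restricting attention to comparisons with the true optimum is a classical idea (Hsu, 1981; Edwards & Hsu, 1983). De Heide (2026) explains its role in best-arm identification, and Khosravi et al. (2026) use it for regret certificates over a finite list of policies. Union bounds over pairs that cross the true top-$k$ set appear, for example, in Chen et al. (2022). We apply this idea to the matching certificate.

## 3 Problem Setup

**Randomized trial and prespecified cohort.** A $\sigma$-field $\mathcal F_0$ contains the pretrial information: trial and cohort covariates, training data, treatment probabilities $e_i\in(0,1)$, the feature map, the capacity $k$, the candidate allocations, and a residual class $\mathcal U$. All probabilities and expectations are conditional on $\mathcal F_0$, and *fixed* means $\mathcal F_0$-measurable. Fix $\delta\in(0,1)$.

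The $n$ trial units are independent. Unit $i$ has potential outcomes $Y_i(0),Y_i(1)\in[0,1]$ and an assignment $A_i\sim\mathrm{Bern}(e_i)$ independent of them. We observe $A_i$ and $Y_i=Y_i(A_i)$. The trial effects are $\tau_{\mathrm{tr},i}=\mathbb E\{Y_i(1)-Y_i(0)\}$. The cohort's conditional average treatment effects form a fixed, unknown vector $\tau_B\in\mathbb R^m$.

**Welfare differences and regret.** For a contrast $d\in\mathbb R^m$, put $\Delta(d)=d^\top\tau_B$. The candidates $z_1,\dots,z_M$ are indicator vectors of size-$k$ subsets of $[m]$. The regrets of a candidate $s$ and of a size-$k$ set $\mathcal I$ are

$$R_B(s)=\max_r\Delta(z_r-z_s),\qquad R_B^{\mathrm{all}}(\mathbf 1_{\mathcal I})=\max_{|\mathcal J|=k}\Delta(\mathbf 1_{\mathcal J}-\mathbf 1_{\mathcal I}).$$

**Treatment effect model.** Let $\Phi\in\mathbb R^{n\times p}$ and $\Phi_B\in\mathbb R^{m\times p}$ be the fixed trial and cohort feature matrices. Assume that, for some $\theta\in\mathbb R^p$,

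$$\tau_{\mathrm{tr}}=\Phi\theta+u_{\mathrm{tr}},\qquad \tau_B=\Phi_B\theta+u_B,\qquad (u_{\mathrm{tr}},u_B)\in\mathcal U.\tag{1}$$

The source paper's exact model is the case $\mathcal U=\{(0,0)\}$.

Call $d$ *supported* if $\Phi_B^\top d\in\mathrm{Range}(\Phi^\top)$. Let $G=\Phi^\top\Phi$, with pseudoinverse $G^\dagger$, and put $w(d)=\Phi G^\dagger\Phi_B^\top d$. The matrix $GG^\dagger$ projects onto $\mathrm{Range}(G)=\mathrm{Range}(\Phi^\top)$, so every supported $d$ satisfies

$$\Phi^\top w(d)=\Phi_B^\top d.\tag{2}$$

## 4 Method

We recall the source paper's certificates, changing only the notation.

### 4.1 Candidate-set certification

**Estimate and radii.** The scores and the estimated welfare difference are

$$T_i=\Big(\frac{A_i}{e_i}-\frac{1-A_i}{1-e_i}\Big)\Big(Y_i-\frac12\Big),\qquad \widehat\Delta(d)=w(d)^\top T.$$

Write $w=w(d)$ and $L_i=1/\min(e_i,1-e_i)$, and set

$$H=\sum_i\frac{w_i^2L_i^2}{4},\qquad V=\sum_i\frac{w_i^2}{4e_i(1-e_i)},\qquad c=\max_i|w_i|L_i.$$

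For a multiplicity $K\ge1$, let $t=\log(K/\delta)>0$. The sampling radius is

$$a_K(w)=\min\Big\{\sqrt{2tH},\ \ \frac{ct}{3}+\sqrt{2tV+(ct/3)^2}\Big\}.\tag{3}$$

The residual allowance, total radius, and upper bound are

$$b(d)=\sup_{(v_{\mathrm{tr}},v_B)\in\mathcal U}|d^\top v_B-w^\top v_{\mathrm{tr}}|,\qquad \rho_K(d)=a_K(w)+b(d),\qquad U_K(d)=\widehat\Delta(d)+\rho_K(d).$$

In particular, $\rho_K(-d)=\rho_K(d)$ and $U_K(0)=\rho_K(0)=0$.

**Certificate.** For $M\ge2$, take $K=M(M-1)$ and

$$C_{\mathrm{pair}}(s)=\max_r U_K(z_r-z_s).$$

For $M=1$, the certificate is defined to be zero, which equals the regret.

### 4.2 Full-allocation certification

The exchange $d_{ji}=\mathbf 1_{\{j\}}-\mathbf 1_{\{i\}}$ replaces member $i$ by member $j$. Let $\mathfrak M(\mathcal I)$ be the set of partial matchings from $\mathcal I$ to its complement, including the empty one. With $K=m(m-1)$,

$$C_{\mathrm{pair}}^{\mathrm{all}}(\mathcal I)=\max_{\mathcal M\in\mathfrak M(\mathcal I)}\sum_{(i,j)\in\mathcal M}U_K(d_{ji}).\tag{4}$$

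If $k\in\{0,m\}$, there is one allocation and only the empty matching. Regret and certificate are then both zero, and no radius is evaluated.

## 5 THEORETICAL ANALYSIS

All statements assume the setting of Section 3. The cases $M=1$ and $k\in\{0,m\}$ were settled above.

### 5.1 Validity after selection using the same trial

**Lemma 1** (One comparison)**.** *If $d$ is fixed and supported and $b(d)<\infty$, then for every fixed $K\ge1$,*

$$\mathbb P\{\Delta(d)>U_K(d)\}\le\delta/K.$$

This lemma contains all the analysis. Appendix A.1 proves it.

**Theorem 2** (Candidate-set certification)**.** *Let $M\ge2$ and $K=M(M-1)$. Suppose every $z_r-z_s$ is supported and has a finite residual allowance. With probability at least $1-\delta$, we have $\Delta(z_r-z_s)\le U_K(z_r-z_s)$ for all $r,s$, and*

$$R_B(s)\le C_{\mathrm{pair}}(s)\le R_B(s)+2\max_r\rho_K(z_r-z_s)\qquad\text{for all }s.$$

*In particular, these inequalities hold at any index $\widehat s$ chosen measurably from the trial.*

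This is Theorem 2 of the source paper when $\mathcal U=\{(0,0)\}$, and it contains Theorem 4 there for general $\mathcal U$. The proof is in Appendix A.2.

**Theorem 3** (Full-allocation certification)**.** *Let $0<k<m$. Suppose every exchange is supported and has a finite residual allowance. With probability at least*

$$1-\delta\,\frac{k(m-k)}{m(m-1)}\ \ge\ 1-\delta,$$

*every size-$k$ set $\mathcal I$ satisfies*

$$R_B^{\mathrm{all}}(\mathbf 1_{\mathcal I})\le C_{\mathrm{pair}}^{\mathrm{all}}(\mathcal I).$$

*In particular, this holds at any set $\widehat{\mathcal I}$ chosen measurably from the trial. If (4) is computed with $K=k(m-k)$ instead, the conclusion holds with probability at least $1-\delta$.*

Theorem 3 of the source paper asserts probability $1-\delta$ for $K=m(m-1)$. At that paper's default values $m=500$, $k=20$ and $\delta=0.05$, the unchanged certificate (4) in fact has coverage above $99.8\%$. Alternatively, one may keep $95\%$ coverage and reduce $t$ from $15.42$ to $12.17$, which shortens each Hoeffding radius by about $11\%$. The proof is in Appendix A.3.

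### 5.2 Certificate precision

**Corollary 4** (Full-allocation certificate excess)**.** *Under the hypotheses of Theorem 3, let $K=m(m-1)$. With probability at least $1-\delta$, every size-$k$ set $\mathcal I$ satisfies*

$$0\le C_{\mathrm{pair}}^{\mathrm{all}}(\mathcal I)-R_B^{\mathrm{all}}(\mathbf 1_{\mathcal I})\le2\max_{\mathcal M\in\mathfrak M(\mathcal I)}\sum_{(i,j)\in\mathcal M}\rho_K(d_{ji})\le2\min(k,m-k)\max_{i\ne j}\rho_K(d_{ji}).$$

This is Corollary 5 of the source paper. Unlike validity, its proof uses all the exchanges (Appendix A.4).

## 6 Conclusion

The certification theorems follow from one differential inequality, Markov's inequality, and a union bound. The table compares this proof with the earlier one.

| Step | Source paper | This note |
|---|---|---|
| Imported concentration results | Hoeffding's lemma and Bernstein's inequality | None beyond Markov's inequality |
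| The two radii | Two separate tail arguments | One estimate and one exponent |
| Exchanges used for validity | $m(m-1)$ | $k(m-k)$ |
| Combinatorics used for validity | Allocations to matchings and back | One pairing with a fixed optimum |

**Limitations and future work.** The individual ingredients are classical, and we claim no new concentration inequality. The saving is largest when the proofs of cited results are counted. They should be counted here, because the theorem contains the tail bound. Indeed, take the exact model with $\Phi=I_n$ and two singleton candidates whose features are $w$ and $0$. Theorem 2 then states that $\mathbb P\{|w^\top(T-\tau_{\mathrm{tr}})|>a_2(w)\}\le\delta$.

We do not revisit the source paper's separate results on identification, computation, and interval benchmarks. Using the dependence among exchanges might reduce the multiplicity further.

## AI USE STATEMENT

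This note was written by an AI system. Its proofs have not been checked by a proof assistant.

## A Theoretical details and proofs

### A.1 One comparison

*Proof of Lemma 1.* Write $w=w(d)$, $a=a_K(w)$, and $S=w^\top(\tau_{\mathrm{tr}}-T)$. By (1) and (2),

$$\Delta(d)-\widehat\Delta(d)=S+d^\top u_B-w^\top u_{\mathrm{tr}}\le S+b(d).\tag{5}$$

It therefore suffices to show that $\mathbb P(S>a)\le\exp(-t)$. If $w=0$, then $S=a=0$ and this is immediate. Assume $w\ne0$, so that $H,V,a>0$.

**One differential inequality.** The score $T_i$ equals $(Y_i(1)-\frac12)/e_i$ when $A_i=1$ and $(\frac12-Y_i(0))/(1-e_i)$ when $A_i=0$. Since $A_i$ is independent of the potential outcomes,

$$\mathbb ET_i=\tau_{\mathrm{tr},i},\qquad |T_i|\le \frac{L_i}{2},\qquad \mathbb ET_i^2\le\frac1{4e_i}+\frac1{4(1-e_i)}=\frac1{4e_i(1-e_i)}.\tag{6}$$

Put $Z_i=-w_iT_i$. By independence of the units,

$$f(\lambda):=\log\mathbb E\exp(\lambda S)=\lambda w^\top\tau_{\mathrm{tr}}+\sum_i\log\mathbb E\exp(\lambda Z_i).$$

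We have $f(0)=0$ and $f'(0)=\mathbb ES=0$. The variables are bounded, so we may differentiate under the expectations. Using $(\log h)''=h''/h-(h'/h)^2\le h''/h$, we obtain for $\lambda\ge0$

$$f''(\lambda)\le\sum_i\frac{\mathbb E\{Z_i^2\exp(\lambda Z_i)\}}{\mathbb E\exp(\lambda Z_i)}\le\min\{H,\ V\exp(c\lambda)\}.\tag{7}$$

The bound $H$ holds because $Z_i^2\le w_i^2L_i^2/4$. The other bound holds because $|Z_i|\le c/2$ and $\sum_i\mathbb EZ_i^2\le V$.

**One exponent.** Let $(v,\beta)=(H,0)$ if the first entry attains the minimum in (3), and let $(v,\beta)=(V,c/3)$ otherwise. This pair is fixed. In either case, (3) and (7) give

$$a^2=2t(v+\beta a),\qquad f''(\lambda)\le v\exp(3\beta\lambda).\tag{8}$$

Recall that $\exp(y)\le1/(1-y)$ for $y<1$. Hence, for $\lambda\ge0$ with $\beta\lambda<1$,

$$f''(\lambda)\le\frac{v}{(1-\beta\lambda)^3}=q''(\lambda),\qquad\text{where}\quad q(\lambda)=\frac{v\lambda^2}{2(1-\beta\lambda)}.$$

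Since $q(0)=q'(0)=0$, integrating twice gives $f\le q$ on this interval.

Now take $\lambda=2t/a$. Dividing the identity in (8) by $a^2$ gives $1-\beta\lambda=v\lambda^2/(2t)>0$. Thus $\lambda$ lies in the interval and $q(\lambda)=t$. By Markov's inequality,

$$\mathbb P(S>a)\le\exp\{f(\lambda)-\lambda a\}\le\exp(t-2t)=\delta/K.\qquad\blacksquare$$

### A.2 Candidate-set validity

*Proof of Theorem 2.* Apply Lemma 1 to the $K$ ordered pairs $r\ne s$. With probability at least $1-\delta$, every $d=z_r-z_s$ satisfies $\Delta(d)\le U_K(d)$, the case $r=s$ being trivial. The same inequality for $-d$ reads $\widehat\Delta(d)\le\Delta(d)+\rho_K(d)$. Therefore

$$\Delta(d)\le U_K(d)\le\Delta(d)+2\rho_K(d).\tag{9}$$

Maximizing over $r$ gives the claim for all $s$ on one event, and hence for $\widehat s$. $\blacksquare$

### A.3 Full-allocation validity

*Proof of Theorem 3.* Let $\mathcal J$ index the $k$ largest entries of $\tau_B$, with ties broken by index. This set is unknown but fixed. By Lemma 1, outside an event of probability at most $k(m-k)\delta/K$,

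$$\Delta(d_{ji})\le U_K(d_{ji})\qquad\text{for all }i\notin\mathcal J,\ j\in\mathcal J.$$

Suppose these inequalities hold, and let $\mathcal I$ be any size-$k$ set. The sets $\mathcal I\setminus\mathcal J$ and $\mathcal J\setminus\mathcal I$ have equal size, so pairing them in any order gives a matching $\mathcal M\in\mathfrak M(\mathcal I)$. Then

$$R_B^{\mathrm{all}}(\mathbf 1_{\mathcal I})=\Delta(\mathbf 1_{\mathcal J}-\mathbf 1_{\mathcal I})=\sum_{(i,j)\in\mathcal M}\Delta(d_{ji})\le\sum_{(i,j)\in\mathcal M}U_K(d_{ji})\le C_{\mathrm{pair}}^{\mathrm{all}}(\mathcal I).$$

The exceptional event does not depend on $\mathcal I$, so the bound also covers $\widehat{\mathcal I}$. Taking $K=m(m-1)$ and $K=k(m-k)$ gives the two assertions. $\blacksquare$

### A.4 Full-allocation precision

*Proof of Corollary 4.* Apply Lemma 1 to all $K=m(m-1)$ exchanges. As in Appendix A.2, inequality (9) holds for every exchange with probability at least $1-\delta$. On this event, the last display of Appendix A.3 gives the lower bound.

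Carrying out the exchanges of any $\mathcal M\in\mathfrak M(\mathcal I)$ turns $\mathcal I$ into a size-$k$ set, so their true gains sum to at most $R_B^{\mathrm{all}}(\mathbf 1_{\mathcal I})$. By (9),

$$\sum_{(i,j)\in\mathcal M}U_K(d_{ji})\le R_B^{\mathrm{all}}(\mathbf 1_{\mathcal I})+2\sum_{(i,j)\in\mathcal M}\rho_K(d_{ji}).$$

Maximize over $\mathcal M$, and note that a matching has at most $\min(k,m-k)$ edges. $\blacksquare$
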